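\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lst}{\textit{List}}
\newcommand{\bag}{\textit{MSet}}
\newcommand{\clist}{\textit{CList}}
\newcommand{\set}{\textit{Set}}
\newcommand{\Th}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}_{\Th}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\ca}{\mathtt{a}}
\newcommand{\cb}{\mathtt{b}}
\newcommand{\Solve}{\mathsf{Solve}_{\Th}}

\title{A short proof of the solved form theorem for\\
lists, multisets, compact lists, and sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dovier, Piazza, and Rossi studied conjunctions of positive and negative
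equality and membership literals over finite nested lists, multisets,
compact lists, and sets, taken one kind at a time and combined with
arbitrary free function symbols. Their main result is that such a
constraint can be effectively transformed into an equivalent finite
disjunction of satisfiable solved forms. We give a short, self-contained
proof. It keeps their solved form but uses a different procedure, which
needs neither unification nor rewriting. The proof also places the
satisfiability problem in NP.
\end{abstract}

\section{Introduction}

Lists, multisets, compact lists, and sets are all built by inserting one
element at a time. They differ in whether consecutive insertions commute,
and in whether immediately repeating an insertion has any effect. In
constraint logic programming these four \emph{aggregates} are written as
terms, which may be nested and mixed with free function symbols. A solver
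for them has to handle equality, membership, and their negations.

Dovier, Policriti, and Rossi~\cite{DPR98} axiomatized the four aggregates
and gave a unification algorithm for each. Dantsin and
Voronkov~\cite{DV99} gave a non-deterministic polynomial-time unification
algorithm for sets and multisets; see~\cite{DPR06} for a survey of set
unification. Membership and negative literals over sets are treated
in~\cite{DR93,DPPR00}, and Katz and Cristi\'a~\cite{KC26} have verified in
Coq the partial correctness of the core of the latter solver.

Dovier, Piazza, and Rossi~\cite{DPR03} treated general constraints for all
four aggregates. (A revised version appeared as~\cite{DPR08}; our theorem
numbers and comments refer only to the 2003 text.) Their main result
consists of Theorems 4.12, 6.1, 6.2 and Corollary 6.3. Fix one of the four
aggregates and any set of free symbols, and let $\A$ be the corresponding
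model of finite ground terms. Then a terminating procedure transforms
every constraint $C$ into finitely many \emph{solved forms}
$C_1,\dots,C_k$ such that
\[
 \A\models\forall\Bigl(C\leftrightarrow\bigvee_{i=1}^k\exists\bar P_i\,C_i\Bigr),
\]
where $\bar P_i$ lists the new variables of $C_i$. Moreover, every solved
form is satisfiable in $\A$, so satisfiability is decidable. Their
argument combines the four unification algorithms with rewriting rules for
the other literals. It then needs termination proofs for the combinations,
a system of integer disequations to satisfy a solved form, and a case
analysis to justify the final solved form test.

In this paper we prove this result, for the same constraints, models, and
solved form, without any of those ingredients. Our procedure is not the
one of~\cite{DPR03}. Some change is unavoidable, because the rules printed
there can loop on multisets and can lose solutions for compact lists and
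sets (Remark~\ref{rem:rules}).

The idea is to start from a solution of $C$ and look at the values of the
subterms of $C$. Values connected by insertions share a common rest. If
this rest is cut off at a suitable place and replaced by a variable, what
remains is an object of polynomial size, which we call a \emph{template}.
A solved form that implies $C$ can be read directly from any template. The
procedure therefore only has to guess a template.

Several of the devices we use are known. Guessing identifications and a
linear order is familiar from the combination method of Baader and
Schulz~\cite{BS96}. Keeping values apart by giving each a private member
is standard in computable set theory~\cite{COP01}. Expressing related
aggregates over a common new rest variable is the basic step of set and
multiset unification~\cite{DV99,DPR98,DPR06}. Lemma~\ref{lem:levi} is a
variant of Levi's lemma on words~\cite{Lev44}. We prove everything that we
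need.

Sections~\ref{sec:prelim} and~\ref{sec:theories} fix the notation and
describe the models. Section~\ref{sec:solved} shows that solved forms are
satisfiable. Section~\ref{sec:templates} relates templates to solutions,
and Section~\ref{sec:solving} derives the main result.
Section~\ref{sec:concl} concludes.

\section{Preliminary Notions}\label{sec:prelim}

The signature contains the constant $\nil$, one binary \emph{aggregate
constructor}, and any finite or infinite number of further constant and
function symbols, possibly none. All symbols except the constructor are
\emph{free}. Whatever the aggregate, we write $s\cdot t$ for the insertion
of $s$ into $t$. For a word $w=s_1\cdots s_m$ whose letters are terms,
$w\cdot t$ stands for $s_1\cdot(s_2\cdot(\cdots(s_m\cdot t)))$, which is
$t$ if $w$ is empty. Every term is uniquely of the form $w\cdot\tau$,
where $\tau$, its \emph{tail}, is a variable or begins with a free symbol.

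We write $|w|_a$ for the number of occurrences of the letter $a$ in $w$.
Maps are applied to words letter by letter.

\section{The Theories and Their Privileged Models}\label{sec:theories}

Throughout, $\Th$ is one of \lst, \bag, \clist, \set. It selects some of
the axioms
\[
 x\cdot(y\cdot z)=y\cdot(x\cdot z)\quad(\text{permutativity}),\qquad
 x\cdot(x\cdot z)=x\cdot z\quad(\text{absorption}).
\]
We write $s\equiv t$ if the equation $s=t$ follows from the selected
axioms. The matching relations $ab\sim ba$ and $aa\sim a$ generate a
congruence $\sim$ on words over any alphabet:
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
$\Th$ & Axioms & $u\sim w$ means that $u$ and $w$\\
\hline
\lst & none & are identical\\
\bag & permutativity & contain each letter equally often\\
\clist & absorption & agree after each run is contracted to one letter\\
\set & both & contain the same letters\\
\hline
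\end{tabular}
\end{center}
A word is \emph{reduced} if it is shortest in its class. Equivalent words
contain the same letters, and $u\sim w$ implies $u\cdot t\equiv w\cdot t$.
Equivalence is preserved by renaming letters and by erasing all
occurrences of some letters. It is reflected by injective renamings.

The \emph{privileged model} $\A$ consists of the ground terms modulo
$\equiv$. We call its elements \emph{values}. Membership $a\in v$ holds if
$v=wa\cdot r$ for some word of values $w$ and some value $r$. A
\emph{valuation} maps variables, and hence terms, to values.

\begin{lemma}\label{lem:values}
Every value $v$ has the form $w\cdot f(a_1,\dots,a_k)$ with $f$ free. The
symbol $f$ and the values $a_i$ are unique, and the word of values $w$ is
unique up to $\sim$. The members of $v$ are the letters of $w$.
\end{lemma}

\begin{proof}
Existence is clear. Apply an axiom once, in either direction, to a ground
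term $s_1\cdots s_m\cdot f(t_1,\dots,t_k)$. The step either takes place
inside some $s_j$ or $t_i$, or it swaps, duplicates, or merges adjacent
$s_j$'s. It therefore preserves $f$, the values of the $t_i$, and the
$\sim$-class of the word of values of the $s_j$. This proves uniqueness,
and the description of the members follows.
\end{proof}

We call $w$ a \emph{word of} $v$ and $f(a_1,\dots,a_k)$ the \emph{kernel}
of $v$. The \emph{parts} of $v$ are its members and the $a_i$. Any term
representing $v$ has proper subterms representing all its parts. Hence we
can define the \emph{height} of $v$ recursively, as the least natural
number greater than the heights of its parts.

\begin{lemma}[Occurs Check]\label{lem:occurs}
Let the variable $X$ occur in $t$. Then every valuation satisfies
$t\notin X$. If $X$ is not the tail of $t$, every valuation also satisfies
$X\neq t$.
\end{lemma}

\begin{proof}
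The parts of $r$ are parts of $a\cdot r$, so the value of a subterm is
never higher than the value of the whole term. This gives the first claim.
In the second, $X$ occurs in a subterm whose value is a part of the value
of $t$, so the value of $X$ is strictly lower.
\end{proof}

\begin{lemma}\label{lem:levi}
Let $\Th$ be \lst\ or \clist, and let $p\cdot c=q\cdot d$, where $c,d$ are
values and $p,q$ are words of values. Possibly after exchanging $(p,c)$
with $(q,d)$, there is a word $u$ such that $p\sim qu$ and $d=u\cdot c$.
\end{lemma}

\begin{proof}
The values $c,d$ have the same kernel, and their words $z,z'$ satisfy
$pz\sim qz'$. If $pz=qz'$, we may assume that $q$ is a prefix of $p$; then
$p=qu$ and $z'=uz$. This settles lists. For compact lists, take the
reduced word equivalent to $pz$ and double each letter. The result can be
cut into two words equivalent to $p$ and $z$: cut inside a doubled letter
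if the last letter of $p$ is the first of $z$, and outside the doubled
letters otherwise. It can likewise be cut into words equivalent to $q$ and
$z'$. So we may again assume $pz=qz'$.
\end{proof}

\section{Constraints and Solved Form}\label{sec:solved}

A \emph{constraint} is a finite conjunction of literals $s=t$, $s\neq t$,
$s\in t$, and $s\notin t$. A \emph{solution} is a valuation satisfying it
in $\A$. The next definition restates Definitions 4.6--4.11
of~\cite{DPR03}, where our $\sigma$ is called $\sigma_D^*$.

\begin{definition}[Solved Form]
A constraint $D$ is \emph{pre-solved} if each of its literals is
\begin{itemize}
\item $X=t$, where $X$ has no other occurrence in $D$, or
\item $X\neq t$, $t\in X$, or $t\notin X$, where $X$ does not occur in $t$.
\end{itemize}
Draw an edge from $Y$ to $X$ whenever $D$ contains an atom $t\in X$ with
$Y$ occurring in $t$. If there is no cycle, $D$ is \emph{acyclic}, and we
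define a substitution $\sigma$ recursively. If $t_1\in X,\dots,t_k\in X$
are the membership atoms of $D$ on $X$ and $k\geq1$, then
\[
 \sigma(X)=F_X\,\sigma(t_1)\cdots\sigma(t_k)\cdot R_X ,
\]
where $F_X,R_X$ are new variables. If $k=0$, then $\sigma(X)=X$. An
acyclic pre-solved $D$ is in \emph{solved form} if
$\sigma(t)\not\equiv\sigma(t')$ whenever it contains both $t\notin X$ and
$t'\in X$.
\end{definition}

\begin{definition}[Weak Solution]
A valuation $\delta$ is a \emph{weak solution} of a pre-solved $D$ if it
satisfies all literals of $D$, except that $t\notin X$ may fail when $D$
contains an atom $t'\in X$ with $\delta(t)=\delta(t')$.
\end{definition}

\begin{theorem}[Satisfiability of Solved Forms]\label{thm:sat}
Every acyclic pre-solved constraint $D$ has a weak solution $\delta$ that
is a solution if and only if $D$ is in solved form. In particular, every
solved form is satisfiable in $\A$.
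\end{theorem}

\begin{proof}
Put $e_0=\nil$ and $e_{j+1}=e_j\cdot e_j$. By induction, $e_j$ has exactly
$j$ members, namely $e_0,\dots,e_{j-1}$. Let $S$ be the set of all
subterms occurring in $\sigma(D)$, and let $Z_1,\dots,Z_m$ be the
variables in $S$. Take the \emph{markers} $g_i=e_{|S|+i}$ and a valuation
$\rho$ with $\rho(Z_i)=g_i\cdot\nil$. If $s=w\cdot\tau$ is in $S$ and has
tail $\tau$, then $\rho(s)$ has at most $|w|+1\leq|S|$ members. So no term
of $S$ evaluates to a marker, and for $s\in S$
\begin{equation}\label{eq:marker}
 g_i\in\rho(s)\quad\text{if and only if}\quad Z_i\text{ is the tail of }s.
\end{equation}

We claim that $\rho(s)=\rho(s')$ implies $s\equiv s'$ for $s,s'\in S$, and
use induction on the height of the common value. Write $s=w\cdot\tau$ and
$s'=w'\cdot\tau'$ with tails $\tau,\tau'$. By~\eqref{eq:marker}, either
both tails are the same $Z_i$ or neither is a variable. In the first case
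Lemma~\ref{lem:values} gives $\rho(w)g_i\sim\rho(w')g_i$, and erasing
$g_i$ gives $\rho(w)\sim\rho(w')$. In the second it gives
$\rho(w)\sim\rho(w')$ directly, and $\tau,\tau'$ have the same symbol and
arguments with equal values. By induction, letters or arguments with equal
values are congruent. Hence $s\equiv s'$.

Let $\delta(X)=\rho(\sigma(t))$ if $D$ contains an equation $X=t$, and
$\delta(X)=\rho(\sigma(X))$ otherwise. Left-hand sides of equations occur
nowhere else, so $\delta$ satisfies the equations and the membership
atoms. Consider a literal $X\neq t$ or $t\notin X$. Since $X$ is not the
tail of $t$, the tail of $\sigma(t)$ is none of $X,R_X,F_X$.
By~\eqref{eq:marker}, $\delta(t)$ differs from $\delta(X)$, and from
$\rho(F_X)$ if $F_X$ is present. Nor is it a marker. The only other
members of $\delta(X)$ are the values $\delta(t')$ with $t'\in X$ in $D$.
Thus $\delta$ is a weak solution. It is a solution exactly when
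$\delta(t)\neq\delta(t')$ for all pairs $t\notin X$, $t'\in X$ in $D$. By
the claim, this says that $D$ is in solved form.
\end{proof}

\section{Templates}\label{sec:templates}

\subsection{Templates and Their Constraints}

A template describes finitely many distinct values, each with a name. The
value named $x$ is obtained by inserting the word $w_x$ into a base
$\tau_x$, and $M(\tau_x)$ lists the named members of that base.

\begin{definition}[Template]
A \emph{template} for a constraint $C$ consists of:
\begin{itemize}
\item a finite linearly ordered set $N$ of \emph{names}, and a map $\nu$
from the subterms of $C$ to $N$;
\item for each name $x$, a word $w_x$ over $N$ and a \emph{base} $\tau_x$,
which is either a variable not in $C$, called a \emph{parameter}, or an
expression $f(a_1,\dots,a_k)$ with $f$ a free symbol of $C$ and
$a_i\in N$;
\item for each base $\tau$, a set $M(\tau)\subseteq N$, which is empty
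unless $\tau$ is a parameter.
\end{itemize}
These data must satisfy the following conditions.
\begin{enumerate}
\item[(T1)] If $x=\nu(f(t_1,\dots,t_k))$ with $f$ free, then $w_x$ is
empty and $\tau_x=f(\nu(t_1),\dots,\nu(t_k))$. If $x=\nu(s\cdot t)$ and
$y=\nu(t)$, then $\tau_x=\tau_y$ and $w_x\sim\nu(s)\,w_y$.
\item[(T2)] $C$ is true when $s=t$ is read as $\nu(s)=\nu(t)$, and
$s\in t$ as ``$\nu(s)$ occurs in $w_{\nu(t)}$ or in $M(\tau_{\nu(t)})$''.
\item[(T3)] Every name in $w_x$, $\tau_x$, or $M(\tau_x)$ precedes $x$.
\item[(T4)] If $x\neq y$ and $\tau_x=\tau_y$, then $w_x\not\sim w_y$.
\item[(T5)] The condition for $\Th$ in the following table holds.
\end{enumerate}
\begin{center}
\begin{tabular}{|l|p{0.76\textwidth}|}
\hline
\lst & No condition.\\
\hline
\bag & If $\tau_x\neq\tau_y$ then, possibly after exchanging $x$ and $y$,
$|w_x|_a\geq|w_y|_a$ for all $a\in M(\tau_x)$.\\
\hline
\clist & If $x\neq y$, $\tau_x=\tau_y$, and $M(\tau_x)\neq\emptyset$, then
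$w_x$ and $w_y$ are non-empty and end with the same letter.\\
\hline
\set & Every $M(\tau)$ is empty.\\
\hline
\end{tabular}
\end{center}
\end{definition}

By (T3), each name unfolds recursively into a term
$\hat x=\hat w_x\cdot\hat\tau_x$, where a hat on a word or base replaces
every name $a$ in it by $\hat a$. The variables of $\hat x$ are
parameters.

\begin{definition}
The constraint $D(\Pi)$ of a template $\Pi$ for $C$ is the conjunction of
the following literals:
\[
\begin{array}{|ll|}
\hline
\rule{0pt}{3ex}X=\widehat{\nu(X)} & \text{for each variable $X$ of $C$;}\\
\hat a\in P & \text{for each parameter $P$ and each $a\in M(P)$;}\\
\hat a\notin P & \text{for each parameter $P$ and each $a\in N\setminus M(P)$;}\\
\tau_y\neq\hat u\cdot\hat\tau_x &
 \text{whenever $\tau_y$ is a parameter other than $\tau_x$}\\
 & \text{and $u$ is a reduced word with $w_x\sim w_yu$.}\\
\hline
\end{array}
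\]
We omit $\hat a\notin P$ if $P$ occurs in $\hat a$, and we omit a
disequation if $\tau_y$ occurs on its right-hand side. By
Lemma~\ref{lem:occurs}, the omitted literals hold under every valuation.
\end{definition}

Each such $u$ is a word over $N$ no longer than $w_x$, so $D(\Pi)$ is
finite and computable. It is also pre-solved and acyclic. Indeed, let
$m(P)$ be the first name with base $P$. If a parameter $Q$ occurs in
$\hat a$ and $a\in M(P)$, then (T3) gives $m(Q)\leq a<m(P)$.

For example, let $C$ be $X\neq\ca\cdot X$ with $\ca$ a constant, and give
$\ca$, $X$, $\ca\cdot X$ the names $1<2<3$. One template has $\tau_1=\ca$,
$\tau_2=\tau_3=P$, $M(P)=\emptyset$, $w_1,w_2$ empty, and $w_3=1$. Its
constraint is $X=P\wedge\ca\notin P\wedge P\neq\ca$.

\subsection{From Templates to Solutions}

\begin{lemma}[Separation]\label{lem:sep}
If $\delta$ is a weak solution of $D(\Pi)$, then the map
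$h(x)=\delta(\hat x)$ is injective on $N$.
\end{lemma}

\begin{proof}
Suppose that $h(x)=h(y)=v$ with $x\neq y$, and take $v$ of least height.
Then each part of $v$ is the image of at most one name. With
$c=\delta(\hat\tau_x)$ and $d=\delta(\hat\tau_y)$ we have
\[
 v=h(w_x)\cdot c=h(w_y)\cdot d .
\]
Minimality has two consequences.
\begin{enumerate}
\item[(i)] The map $h$ is injective on the letters of $w_xw_y$, so it
reflects $\sim$ on words over these letters.
\item[(ii)] If $h(a)\in c$, then $a\in M(\tau_x)$; likewise for $d$ and
$\tau_y$. Indeed, $\tau_x$ is a parameter, since $c$ has a member. If
$a\notin M(\tau_x)$, the literal $\hat a\notin\tau_x$ fails. As $\delta$
is a weak solution, $h(a)=h(b)$ for some $b\in M(\tau_x)$, and a member of
$v$ has two names.
\end{enumerate}

\emph{Case 1: $\tau_x=\tau_y$.} Let $z$ be a word of $c=d$, so that
$h(w_x)z\sim h(w_y)z$. We can cancel $z$. For lists and multisets this is
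clear. If $M(\tau_x)$ is empty, then by (ii) no letter of $z$ lies in
$h(N)$, and we erase the letters of $z$. By (T5), the only case left is
that of compact lists with $w_x,w_y$ ending in the same letter. There,
appending $z$ adds the same suffix to the reduced forms of $h(w_x)$ and
$h(w_y)$. Thus $h(w_x)\sim h(w_y)$ in all cases. By (i), $w_x\sim w_y$,
contrary to (T4).

\emph{Case 2: $\tau_x\neq\tau_y$.} We first show that, possibly after
exchanging $x$ and $y$, some word $u$ over $N$ satisfies
\begin{equation}\label{eq:split}
 w_x\sim w_yu\qquad\text{and}\qquad d=h(u)\cdot c .
\end{equation}
\begin{description}
\item[\lst, \clist.] Apply Lemma~\ref{lem:levi}. The letters of the word
it provides occur in $h(w_x)$, so that word is $h(u)$ for some $u$ over
the letters of $w_x$. Now use (i).
\item[\bag.] Arrange $x,y$ as in (T5), and let $a$ be a letter of $w_y$.
If $a\in M(\tau_x)$, then $|w_x|_a\geq|w_y|_a$ by (T5). Otherwise
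$h(a)\notin c$ by (ii), and counting the copies of $h(a)$ in $v$ gives the
same inequality, by (i). So $w_x\sim w_yu$ for some $u$, and cancelling
$h(w_y)$ gives $d=h(u)\cdot c$.
\item[\set.] By (T5) and (ii), no member of $c$ or $d$ lies in $h(N)$.
Comparing the members of $v$ inside and outside $h(N)$ gives
$h(w_x)\sim h(w_y)$ and, as the kernels agree, $c=d$. Take $u$ empty and
use (i).
\end{description}
We may take $u$ reduced. If $\tau_y$ were a parameter, $\delta$ would
satisfy $\tau_y\neq\hat u\cdot\hat\tau_x$, contrary to~\eqref{eq:split}.
So $\tau_y$ is not a parameter, $d$ has no members, and $u$ is empty. Then
\eqref{eq:split} is symmetric in $x$ and $y$, so $\tau_x$ is not a
parameter either. Now $c=d$ is the kernel of $v$. Hence $\tau_x$ and
$\tau_y$ have the same symbol, and $h$ sends corresponding arguments to
the same part of $v$. By minimality $\tau_x=\tau_y$, a contradiction.
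\end{proof}

\begin{lemma}\label{lem:sound}
If $\Pi$ is a template for $C$, then $D(\Pi)$ is in solved form, and each
of its solutions is a solution of $C$.
\end{lemma}

\begin{proof}
Let $\delta$ be a weak solution of $D(\Pi)$ and $h(x)=\delta(\hat x)$.
Since $h$ is injective, no literal $\hat a\notin P$ can fail. So every
weak solution is a solution, and $D(\Pi)$ is in solved form by
Theorem~\ref{thm:sat}.

The equations of $D(\Pi)$ and (T1) give $\delta(t)=h(\nu(t))$, by
induction on the subterms $t$ of $C$. By injectivity and the literals on
$\tau_x$, we have $h(a)\in h(x)$ exactly when $a$ occurs in $w_x$ or in
$M(\tau_x)$. Thus $\delta$ gives every atom of $C$ the truth value
described in (T2), and so it satisfies $C$.
\end{proof}

\subsection{From Solutions to Templates}

Let $n$ be the number of distinct subterms of $C$. A template for $C$ is
\emph{small} if it has at most $2n$ names and its words have length at
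most $2n^3$.

\begin{lemma}\label{lem:complete}
For every solution $\gamma$ of $C$ there is a small template $\Pi$ for $C$
such that some solution of $D(\Pi)$ agrees with $\gamma$ on the variables
of $C$.
\end{lemma}

\begin{proof}
Let $V$ be the set of values under $\gamma$ of the subterms of $C$. Put a
\emph{link} between $r$ and $a\cdot r$ whenever $a$, $r$, and $a\cdot r$
all lie in $V$. Call the connected components $K_1,\dots,K_m$ of this
graph \emph{blocks}. Values in one block have the same kernel and are
joined by paths of fewer than $n$ links. For each block we choose a value
$c_i$ and words $w_x$ such that
\begin{equation}\label{eq:cut}
 x=w_x\cdot c_i\ \text{ for all }x\in K_i,\qquad
 w_{a\cdot r}\sim a\,w_r\ \text{ for every link.}
\end{equation}
\begin{description}
\item[\lst, \clist.] Let $z$ be shortest among the reduced words of the
values in $K_i$. Crossing a link between distinct values adds or removes a
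first letter of the reduced word, and this letter lies in $V$. By
minimality, a path starting from $z$ never removes a letter of $z$. So the
reduced word of each $x\in K_i$ is $p_xz$, with $p_x$ a word over $V$ of
length less than $n$. Let $\kappa$ be the kernel of the block. If $z$ is
empty, put $w_x=p_x$ and $c_i=\kappa$. If $z=bz'$, put $w_x=p_xb$ and
$c_i=z'\cdot\kappa$.

A link between distinct values gives $w_{a\cdot r}=aw_r$. If $a\cdot r=r$,
then $\Th$ is \clist\ and the reduced word of $r$ begins with $a$. So does
its non-empty prefix $w_r$, whence $w_r\sim aw_r$.

Finally, each letter $b$ used above that is not in $V$ becomes an extra
block $K_j=\{b\}$, without links, with $w_b$ empty and $c_j=b$.

\item[\bag.] The multiplicity of a value outside $V$ is constant on $K_i$.
Give $c_i$ these multiplicities and the kernel of the block. For $a\in V$,
let $\mu$ be the least multiplicity of $a$ in a value of $K_i$, and give
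$c_i$ exactly $\max(0,\mu-ni)$ copies of $a$. Let $w_x$ list what must be
inserted into $c_i$ to obtain $x$. Each $x\in K_i$ has fewer than $\mu+n$
copies of $a$. Hence, for $a\in V$,
\begin{equation}\label{eq:stagger}
 |w_x|_a<n(i+1),\qquad\text{and}\qquad |w_x|_a\geq ni\ \text{ if }a\in c_i .
\end{equation}

\item[\set.] Let $w_x$ list, once each, the members of $x$ that lie in
$V$. Let $c_i$ be $x$ with these members removed. This value is the same
for all $x\in K_i$.
\end{description}

Let $N$ be the union of the blocks, ordered by height with ties broken
arbitrarily, and let $\nu(t)=\gamma(t)$. All names in a block receive the
same base. Suppose that $K_i$ contains the value of a subterm
$f(t_1,\dots,t_k)$ of $C$ with $f$ free. This value has no members, so
by~\eqref{eq:cut} its word is empty and it equals $c_i$. The base of $K_i$
is then $f(\nu(t_1),\dots,\nu(t_k))$; by Lemma~\ref{lem:values} it does
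not depend on the choice of the subterm. Every other block $K_i$ receives
its own parameter $P_i$, with $M(P_i)=\{a\in N: a\in c_i\}$. Distinct
blocks have distinct bases.

Conditions (T1) and (T4) follow from~\eqref{eq:cut} and the choice of
bases. So does (T2), because $\gamma$ satisfies $C$. Condition (T3) holds
because the names it mentions are parts of $x$. For (T5), consider each
theory in turn. For multisets, if $x\in K_i$, $y\in K_j$, $i>j$, and
$a\in M(\tau_x)$, then \eqref{eq:stagger} gives
$|w_x|_a\geq ni\geq n(j+1)>|w_y|_a$. For compact lists, either $c_i$ has
no members, or all words of $K_i$ end with $b$, or $K_i$ is an extra block
with a single name. For sets, no name is a member of any $c_i$. We have
thus built a template $\Pi$. It is small, since there are at most $n$
extra blocks and no word is longer than $n^2(n+1)$.

Let $\delta$ agree with $\gamma$ on the variables of $C$, and put
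$\delta(P_i)=c_i$. Induction along the order of $N$ gives
$\delta(\hat\tau_x)=c_i$ and $\delta(\hat x)=x$ for $x\in K_i$. So
$\delta$ satisfies the equations and the positive and negative membership
literals of $D(\Pi)$. If a disequation $\tau_y\neq\hat u\cdot\hat\tau_x$
failed, with $x\in K_i$ and $y\in K_j$, we would have $c_j=u\cdot c_i$ and
\[
 y=w_y\cdot c_j=w_yu\cdot c_i=w_x\cdot c_i=x .
\]
This is impossible, since $\tau_x\neq\tau_y$.
\end{proof}

\section{Constraint Solving}\label{sec:solving}

Figure~\ref{fig:solve} shows the non-deterministic procedure. The results
below hold for each of the four theories and every signature as in
Section~\ref{sec:prelim}.

\begin{figure}[htb]
\centering
\begin{tabular}{||l||}
\hline\hline
\textsf{function} $\Solve(C)$\\
\quad let $n$ be the number of distinct subterms of $C$;\\
\quad fix $2n$ new variables to serve as parameters;\\
\quad \textsf{choose} $N\subseteq\{1,\dots,2n\}$, a map $\nu$, bases
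 $\tau_x$, sets $M(\tau)$,\\
\qquad and words $w_x$ of length at most $2n^3$;\\
\quad \textsf{if} these data form a template $\Pi$ for $C$\\
\qquad \textsf{then return} $D(\Pi)$ \textsf{else return} $\false$.\\
\hline\hline
\end{tabular}
\caption{The solving procedure}\label{fig:solve}
\end{figure}

\begin{theorem}[Termination]\label{thm:term}
For every constraint $C$, the procedure $\Solve(C)$ has finitely many
computations. Each of them terminates and returns $\false$ or a solved
form.
\end{theorem}

\begin{proof}
The choice is made from a finite computable set, and (T1)--(T5) are finite
syntactic tests. By Lemma~\ref{lem:sound}, $D(\Pi)$ is in solved form.
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $C_1,\dots,C_k$ be the solved forms returned by $\Solve(C)$, and let
$\bar P_i$ list the variables of $C_i$ that do not occur in $C$. Then
\[
 \A\models\forall\Bigl(C\leftrightarrow\bigvee_{i=1}^k\exists\bar P_i\,C_i\Bigr).
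\]
\end{theorem}

\begin{proof}
Up to renaming parameters, the $C_i$ are exactly the constraints of the
small templates for $C$. Lemma~\ref{lem:sound} gives the implication from
right to left, and Lemma~\ref{lem:complete} gives the converse.
\end{proof}

\begin{corollary}[Decidability]\label{cor:dec}
A constraint is satisfiable in $\A$ if and only if it has a small
template. Hence satisfiability in $\A$ is decidable.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:sat}, $C$ is satisfiable exactly
when $k\geq1$. By Theorem~\ref{thm:term}, this can be tested.
\end{proof}

\begin{remark}\label{rem:rules}
Theorems~\ref{thm:term} and~\ref{thm:main} correspond to Theorems 6.1 and
6.2 of~\cite{DPR03}, with $\Solve$ in place of the procedure
$\mathsf{SAT}_\Th$ defined there. For that procedure, as printed, the
statements have exceptions. Let $\ca,\cb$ be distinct constants other than
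$\nil$. For multisets, consider
\[
 \ca\cdot X\neq\cb\cdot Y\ \wedge\ Y\neq\cb\cdot X .
\]
Rule (6.2)(b) of \textsf{neq-MSet} replaces the first literal by
$\cb\cdot Y=\ca\cdot U\wedge X\neq U$. Unification rule (7)(ii) then binds
$Y=\ca\cdot Z$ and $U=\cb\cdot Z$. The remaining literals are
$\ca\cdot Z\neq\cb\cdot X\wedge X\neq\cb\cdot Z$, a renaming of the input,
so there is an infinite computation. For compact lists, rule (7.3) of
\textsf{neq-CList} loses the solution $X=\ca$ of $X\neq\ca\cdot X$. For
sets, rule (6) of \textsf{neq-Set} cannot separate values that differ only
in their kernels, as the authors note in their Remark 5.6.
\end{remark}

\subsection{Complexity Issues}

\begin{corollary}
In each of the four privileged models, satisfiability of constraints is
NP-complete.
\end{corollary}

\begin{proof}
A small template has size polynomial in that of $C$, and (T1)--(T5) can be
checked in polynomial time without unfolding any name. So the problem is
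in NP by Corollary~\ref{cor:dec}. Hardness is known~\cite{DPR03,DPR98},
and also follows from graph $3$-colouring: take $X_i\in e_3$ for each
vertex $i$ and $X_i\neq X_j$ for each edge $ij$, with $e_3$ as in the
proof of Theorem~\ref{thm:sat}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived the solved form theorem from two facts: every template
yields a solved form that implies the constraint, and every solution is
covered by a small template. The four theories differ only in the
equivalence on words and in the place where a common rest must be cut off.

The procedure enumerates templates blindly, and its output may be highly
redundant. For a practical solver, one could try to use the staggered cuts
of~\eqref{eq:stagger} to control goal-driven rewriting of multiset
disequations. We have not considered signatures with several aggregate
constructors, or operators such as union and concatenation.

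\end{document}
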